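\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wi}{\mathcal{W}^{\circ}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ord}{\operatorname{ord}}

\title{\bf Correct-by-Construction Navigation Functions\\ for Sphere Worlds of Any Dimension and\\ Three-Dimensional Workspaces of Any Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loizou and Rimon showed that a logarithmic potential, composed with a navigation transformation, gives a navigation function on a planar workspace with $M$ obstacles whenever its gain exceeds $M$. This paper removes the restriction to the plane and, in three dimensions, the restriction to sphere-world topology. Obstacles are modeled by points, segments and flat ellipsoids of codimension at least two, each contributing one logarithmic term. Given a navigation transformation onto such a model, all positive weights yield almost global convergence. The critical set is finite for all positive weights on point worlds of any dimension and on polygonal wire worlds in $\R^3$. On general models it is finite for explicit weights that depend only on the number of terms. Wire worlds model every compact connected smooth workspace in $\R^3$, knotted ones included; the transformation is shown to exist, but is not computed. The Morse property is recovered by universal weights for models with algebraic coordinates, and by an explicit, geometry dependent gain for all point worlds. The functions are smooth in the interior and continuous up to the boundary. Above dimension two they may have repelling local maxima, and Morse versions without them are provided.
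\end{abstract}

\section{Introduction}

\noindent A navigation function \cite{KR90} encodes collision avoidance and convergence to a destination in a single potential. The original construction contains a gain that must be tuned to the geometry. Building on harmonic potentials \cite{L11} and on the navigation transformation \cite{L17}, Loizou and Rimon \cite[Theorem~1]{LR21} eliminated this tuning in the plane: with $M$ obstacles, every gain $k>M$ works. In exchange they replaced the Morse property by the requirement that the undesired critical points be isolated and have basins of measure zero. Subsequent work treats sensor based operation in the plane \cite{LR22}, conformal transformations of planar workspaces \cite{Fan22}, and harmonic fields computed on three-dimensional grids \cite{Jia26}.

The closest earlier work in three dimensions is that of Loizou \cite{L12}. It combines a harmonic potential with a navigation transformation for boundaries of higher genus, and so excludes local minima without tuning. Two difficulties stand between that idea and a spatial version of the theorem of \cite{LR21}. First, harmonicity does not isolate critical points in space: two equal, uniformly charged coaxial rings placed close together have a whole circle of equilibria. Even for positive Coulomb point charges, finiteness of the critical set was proved only recently, by Enciso and Peralta-Salas \cite{EP26}. Second, the genus of the boundary does not determine a workspace, since obstacles can be knotted and linked.

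This paper uses a subharmonic potential that contains the potential of \cite{LR21} as a special case. As there, a navigation transformation is an input of the construction. With navigation functions understood as in Definition~\ref{def:NF}, the contributions are the following.
\begin{itemize}
\item A closed form navigation function on the complement of \emph{every} finite polygonal graph in the three-sphere, for \emph{all} positive weights (Theorem~\ref{thm:main}). Such complements model all smooth compact connected workspaces in $\R^3$ (Theorem~\ref{thm:all}).
\item In every dimension, navigation functions on complements of finite unions of flat ellipsoids of codimension at least two, with weights that depend only on their number (Theorem~\ref{thm:main}). On point worlds, the formula of \cite{LR21} works in every dimension $n\ge2$ exactly when $k>M$ (Corollary~\ref{cor:LR}).
\item Weights that depend only on the number of terms and give the Morse property for all models with algebraic coordinates (Theorem~\ref{thm:universal}).
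\item An explicit gain, computed from pairwise distances, above which the formula of \cite{LR21} has exactly one nondegenerate saddle per obstacle, in every dimension (Theorem~\ref{thm:gain}). The bound is attained with two obstacles.
\end{itemize}

Several ingredients are borrowed. For unit logarithmic point charges in $\R^n$, Bauer, Catanese and Di Scala \cite{BCD} proved that the critical points are isolated and bounded their index. After an inversion, their result covers the critical points of the case $k=M+1$ of Corollary~\ref{cor:LR}. Our finiteness proof follows the strategy of \cite{EP26}, which continues a curve of equilibria to a compact Riemann surface and controls the poles of an auxiliary function $S$. The new part is the treatment of segments. The topological input is Fox's re-embedding theorem \cite{Fox}. Genericity arguments for potentials go back to Morse and Cairns \cite{MC}, and Morse theory for charged knots appears in \cite{Lipton}. To our knowledge, finiteness of the critical set for every arrangement of wires has not been proved before for a closed form navigation potential.

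Section~\ref{sec:pre} fixes the terminology. Sections~\ref{sec:con} and~\ref{sec:ana} define and analyze the function, and Section~\ref{sec:morse} treats the Morse property. Controllers, examples and conclusions follow in Sections~\ref{sec:ctrl}--\ref{sec:end}.

\section{Preliminaries}\label{sec:pre}

\noindent This section describes the workspaces, their models, and the properties required of a navigation function.

\medskip
{\bf Basic terminology:} Throughout, $n\ge 2$. The sphere $\mathbb S^n=\R^n\cup\{\infty\}$ carries the coordinate $y$ on $\R^n$ and the coordinate $h=y/\|y\|^2$ near $\infty$. The Hessian of $f$ is $\mathcal H_f$. A function is \emph{Morse} if its Hessian is nonsingular at all interior critical points.

\medskip
{\bf Robot workspaces:} A \emph{workspace} is a compact connected smooth $n$-manifold with boundary $\W\subset\R^n$. Its interior $\Wi$ contains the destination $x_d$. No assumption is made on its topology.

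\begin{definition}
A \emph{cell} is a set $E=\{c+A^{1/2}\xi:\|\xi\|\le1\}\subset\R^n$, where $A$ is symmetric, positive semidefinite and of rank at most $n-2$. A \emph{skeleton world} is a set $\PP=\mathbb S^n\setminus K$, where $K=E_1\cup\dots\cup E_N$ is a union of $N\ge1$ distinct, possibly intersecting cells. It is a \emph{point world} if all cells are points. It is a \emph{wire world} if $n=3$, so that the cells are points and segments, and the endpoints of every segment are among the point cells.
\end{definition}

\noindent Thus every finite polygonal graph in $\R^3$, with its vertices and edges as cells, defines a wire world.

\begin{definition}
A \emph{navigation transformation} is a diffeomorphism $\Phi:\Wi\to\PP$ onto a skeleton world, with $\Phi(x_d)=\infty$.
\end{definition}

\noindent The transformations of sphere worlds used in \cite{L17,LR21} take this form after an inversion; see Section~\ref{sec:con}.

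\medskip
{\bf Robot models:} We consider the kinematic robot $\dot x=u$ and the dynamic robot $m\ddot x=f$, with $x\in\R^n$ and $m>0$.

\medskip
{\bf Navigation function:} Basins of attraction refer to the flow $\dot x=-\nabla\varphi(x)$ in the workspace.

\begin{definition}\label{def:NF}
A map $\varphi:\W\to[0,1]$ is a \emph{navigation function} if:
\begin{enumerate}
\item it is continuous on $\W$ and smooth on $\Wi$;
\item $\varphi(x_d)=0$, and $x_d$ is its only local minimum;
\item it has finitely many critical points in $\Wi$, and all except $x_d$ have basins of measure zero;
\item $\varphi^{-1}(1)=\partial\W$.
\end{enumerate}
\end{definition}

The wording differs from \cite{LR21} in two places. Property~1 is stated there as smoothness on $\W$. Since the derivatives of $\Phi$ are not controlled at the boundary, the composition argument of \cite{LR21} gives it in the form above. Property~3 is stated there for saddles only. We allow local maxima, as \cite{KR90} does, because the formula of \cite{LR21} can have them when $n\ge3$ (Section~\ref{sec:ex}). Our functions have none when $n=2$, and Section~\ref{sec:morse} gives versions without them for $n\ge3$.

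\medskip
{\bf Problem statement:} Given a navigation transformation, write down a navigation function whose parameters do not depend on the positions or sizes of the cells.

\section{Construction of Navigation Function based on Subharmonic Potentials}\label{sec:con}

\noindent The \emph{cell function} of a cell with data $(c,A)$ is
\[
\lambda(y)=\text{the largest eigenvalue of }(y-c)(y-c)^T-A .
\]
This is the classical confocal coordinate \cite{Kellogg}: by Lemma~\ref{lem:cell}, its level sets are the ellipsoids confocal with the cell. Write $r_a=\|y-a\|$. For a point $a$ and for a segment $[a,b]$ one obtains
\begin{equation}\label{eq:closed}
\lambda_a=r_a^2,\qquad \lambda_{[a,b]}=\tfrac14\left((r_a+r_b)^2-\|a-b\|^2\right).
\end{equation}

Let $\lambda_j$ be the cell function of $E_j$, and take weights $w_j>0$ with $\sum_j w_j=1$. The \emph{skeleton potential} is
\[
U(y)=\sum_{j=1}^N w_j\ln\lambda_j(y).
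\]
Let $\sigma(s)=e^s/(1+e^s)$, and let $C_0$ be any real constant, for instance zero. The \emph{candidate navigation function} is
\begin{equation}\label{eq:NF}
\varphi=\psi\circ\Phi,\qquad \psi=\sigma(C_0-U)=\frac{1}{1+e^{-C_0}\prod_j\lambda_j^{w_j}},
\end{equation}
with $\psi(\infty)=0$, and with $\varphi=1$ on $\partial\W$.

To compare with \cite{LR21}, let $\Phi_0:\Wi\to\R^n\setminus\{P_1,\dots,P_M\}$ be a diffeomorphism, translated so that $\Phi_0(x_d)=0$. For $k>0$, the function considered there for $n=2$ is
\begin{equation}\label{eq:LR}
\varphi_k=\sigma\circ\phi_k\circ\Phi_0,\qquad \phi_k(h)=\ln\|h\|^2-\frac1k\sum_{i=1}^M\ln\|h-P_i\|^2 .
\end{equation}
Put $y=h/\|h\|^2$ and $Q_i=P_i/\|P_i\|^2$. Since $\|h-P_i\|=\|h\|\,\|P_i\|\,\|y-Q_i\|$,
\begin{equation}\label{eq:inv}
\phi_k=C_0-\Big(1-\frac Mk\Big)\ln\|y\|^2-\frac1k\sum_{i=1}^M\ln\|y-Q_i\|^2,
\qquad C_0=-\frac1k\sum_{i=1}^M\ln\|P_i\|^2 .
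\end{equation}
Hence \eqref{eq:LR} is the case of \eqref{eq:NF} with point cells $0,Q_1,\dots,Q_M$. The outer boundary has become the cell $0$, and $k>M$ says precisely that its weight is positive.

\section{Navigation Function Analysis}\label{sec:ana}

\noindent This section studies a single cell, then the critical set of $U$, and then the gradient flow. The results are assembled in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:cell}
A cell function $\lambda$ is continuous, semialgebraic and nonnegative, and it vanishes exactly on its cell $E$. Outside $E$ it is analytic, and:
\begin{enumerate}
\item[(i)] if $y_1\ne y_2$ and $\lambda(y_1)=\lambda(y_2)$, then $\nabla\lambda(y_1)\cdot(y_2-y_1)<0$;
\item[(ii)] $\xi^T\mathcal H_\lambda\xi>0$ for all nonzero $\xi\perp\nabla\lambda$;
\item[(iii)] $\Delta\lambda=\frac12\|\nabla\lambda\|^2\tr(\lambda I+A)^{-1}$, and $\nabla\lambda\neq0$;
\item[(iv)] $\Lambda(h)=\|h\|^2\lambda(h/\|h\|^2)$ extends analytically to $h=0$, with $\Lambda(0)=1$.
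\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=y-c$. Then $\lambda=\max_{\|\xi\|=1}\big((\xi\cdot z)^2-\xi^TA\xi\big)$ is continuous and semialgebraic, and it is nonnegative because $A$ is singular. It vanishes if and only if $|\xi\cdot z|\le\|A^{1/2}\xi\|$ for all $\xi$, that is, if and only if $y\in E$. For $s>0$,
\[
\lambda\le s\iff zz^T\preceq sI+A\iff z^T(sI+A)^{-1}z\le1 .
\]
Outside $E$, therefore, $\lambda$ is the unique positive solution of
\begin{equation}\label{eq:sec}
z^TBz=1,\qquad B=(\lambda I+A)^{-1}.
\end{equation}
Put $v=Bz\ne0$. By the implicit function theorem $\lambda$ is analytic, with
\[
\nabla\lambda=2v/\|v\|^2,\qquad Dv=B-Bv\,\nabla\lambda^T .
\]
Statement (i) is the strict Cauchy--Schwarz inequality $z_1^TBz_2<1$. For $\xi\perp v$ we get $\xi^T\mathcal H_\lambda\xi=2\xi^TB\xi/\|v\|^2$, which is (ii). Next,
\[
\operatorname{div}v=\tr B-2v^TBv/\|v\|^2,\qquad v\cdot\nabla\|v\|^2=-2v^TBv .
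\]
Thus $\Delta\lambda=2\tr B/\|v\|^2$, which is (iii).

Finally, $\|z\|^2-\|A\|\le\lambda\le\|z\|^2$ gives $\Lambda\to1$ as $h\to0$. Equation \eqref{eq:sec} is equivalent to $\lambda=\|z\|^2-z^TABz$. With $\tilde z=h-\|h\|^2c$, this reads
\[
\Lambda=1-2h\cdot c+\|h\|^2\|c\|^2-\tilde z^TA(\Lambda I+\|h\|^2A)^{-1}\tilde z .
\]
The implicit function theorem at $(h,\Lambda)=(0,1)$ gives (iv).
\end{proof}

\begin{lemma}\label{lem:polar}
The function $\psi$ is analytic on $\PP$, takes values in $[0,1)$, and has compact sublevel sets $\{\psi\le s\}$ for $s<1$. Its only local minimum is $\infty$, which is nondegenerate. On $\R^n\setminus K$ we have $\Delta U=0$ if $n=2$, and $\Delta U>0$ if $n\ge3$.
\end{lemma}

\begin{proof}
Near $\infty$ we have $\psi=\|h\|^2/\big(\|h\|^2+e^{-C_0}\prod_j\Lambda_j^{w_j}\big)$, which is analytic and has a nondegenerate minimum at $h=0$. Formula \eqref{eq:NF} extends $\psi$ continuously to $\mathbb S^n$ with $\psi^{-1}(1)=K$, so the sublevel sets are compact. By Lemma~\ref{lem:cell}(iii),
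\[
\Delta\ln\lambda=\frac{\|\nabla\lambda\|^2}{2\lambda}\Big(\tr(\lambda I+A)^{-1}-\frac2\lambda\Big).
\]
At least two eigenvalues of $A$ vanish, so the bracket is zero for $n=2$ and positive for $n\ge3$. For $n\ge3$ this rules out local maxima of $U$. For $n=2$, $U$ is a nonconstant harmonic function on a punctured plane, and has no local extrema at all.
\end{proof}

The next result is the main step.

\begin{proposition}\label{prop:finite}
The potential $U$ has finitely many critical points in each of the following cases:
\begin{enumerate}
\item[(a)] $\PP$ is a point world;
\item[(b)] $\PP$ is a wire world;
\item[(c)] the weights are linearly independent over $\mathbb Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a complex curve.} The gradient of $U$ is semialgebraic, and hence so is the critical set. Suppose that this set is infinite. Then it contains a nonconstant analytic semialgebraic arc \cite[Prop.~9.1.8]{BCR}. Adjoin to $y$, as further coordinates along the arc, all $\lambda_j$ and the distances $r_a$ to all point cells. The complex Zariski closure of the resulting arc is an irreducible curve. Let $X$ be the normalization of its projective closure, as in \cite[Lemma~2.1]{EP26}.

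Then $X$ is a compact connected Riemann surface on which $y$, $\lambda_j$ and $r_a$ are meromorphic, and $y$ is nonconstant. A subarc lifts to $X$, so identities between meromorphic functions or $1$-forms that hold along the arc hold on all of $X$. The dot product is extended complex bilinearly.

Since $U$ is constant on the arc, $\sum_jw_j\,d\lambda_j/\lambda_j=0$. Taking residues gives
\begin{equation}\label{eq:ord}
\sum_jw_j\ord_p\lambda_j=0\qquad\text{for all }p\in X .
\end{equation}
Each $\lambda_j$ is a root of a monic polynomial whose coefficients are polynomials in $y$, so it is finite wherever $y$ is. As the weights are positive, \eqref{eq:ord} implies:
\begin{equation}\label{eq:unit}
\text{if $y$ is finite at $p$, then every $\lambda_j$ is finite and nonzero at $p$.}
\end{equation}

\emph{Step 2: case (c).} By \eqref{eq:ord} all orders vanish, so every $\lambda_j$ is constant. For distinct points $y_1,y_2$ of the arc, Lemma~\ref{lem:cell}(i) gives $\nabla U(y_1)\cdot(y_2-y_1)<0$, a contradiction.

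\smallskip
\emph{Step 3: the function $S$, and case (a).} In cases (a) and (b), differentiating \eqref{eq:closed} gives
\[
\tfrac12\nabla U=\sum_a g_a\,(y-a),\qquad g_a=\frac{w_a}{r_a^2}+\sum_{e=[a,b]}w_e\frac{r_a+r_b}{4\lambda_er_a}.
\]
Here $a$ runs over the point cells and $e$ over the segments with endpoint $a$. Put $S=\sum_ag_a$. This function is positive on the arc, so $S\not\equiv0$. By \eqref{eq:unit} it is finite wherever $y$ is. For every complex affine function $\ell$, the critical point equation gives
\begin{equation}\label{eq:bal}
S\,\ell(y)=\sum_ag_a\,\ell(a)\qquad\text{on }X.
\end{equation}

Let $p$ be a pole of $y$. In a local coordinate $\tau$ write $y=\tau^{-l}(\nu+O(\tau))$, with $l\ge1$ and $\nu\in\mathbb C^n\setminus\{0\}$, and put $R=|\tau|^{-l}$. All estimates below refer to $\tau\to0$, and $\lesssim,\gtrsim,\asymp$ hide positive constants. A meromorphic function is either $o(R)$ or has modulus $\gtrsim R$.

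Call a point cell $a$ \emph{exceptional} if $r_a^2=o(R)$. Since $r_a^2-r_{a'}^2=-2y\cdot(a-a')+\text{const}$, any two exceptional cells satisfy
\begin{equation}\label{eq:exc}
\nu\cdot(a-a')=0 .
\end{equation}
The cells are real, so also $\bar\nu\cdot(a-a')=0$. Hence some $\ell(y)=\bar\nu\cdot y+\text{const}$ vanishes at all exceptional cells, and $|\ell(y)|\asymp R$. In case (a) the right side of \eqref{eq:bal} is then $O(1/R)$, so $S(p)=0$. Thus $S$ is holomorphic on $X$ and has a zero. This contradicts $S\not\equiv0$ and proves case (a).

\smallskip
\emph{Step 4: identities for a segment.} It remains to treat case (b). Write a segment as $e=[a,b]$ with $a=c-Ld$, $b=c+Ld$, $L>0$ and $\|d\|=1$. Put
\[
t=d\cdot(y-c),\qquad z_\perp=y-c-td,\qquad q=z_\perp\cdot z_\perp .
\]
The index $e$ is attached to these symbols when needed. We have $r_a^2=q+(t+L)^2$ and $r_b^2=q+(t-L)^2$. From \eqref{eq:sec} and \eqref{eq:closed},
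\begin{equation}\label{eq:seg}
q=\lambda\Big(1-\frac{t^2}{\lambda+L^2}\Big),\qquad (r_a+r_b)^2=4(\lambda+L^2),\qquad r_ar_b=2\lambda+L^2-q-t^2 .
\end{equation}
Using also $r_a^2-r_b^2=4Lt$, we find that the contributions of $e$ to $\frac12\nabla U$ and to $S$ are, respectively,
\begin{equation}\label{eq:contr}
w_e\Big(\frac{y-c}{r_ar_b}+\kappa z_\perp\Big)\quad\text{and}\quad w_e\Big(\frac1{r_ar_b}+\kappa\Big),\qquad\text{where }\kappa=\frac{L^2}{\lambda r_ar_b}.
\end{equation}
Call $e$ \emph{singular} at the pole $p$ if $\lambda_e(p)=0$. For a singular segment, \eqref{eq:seg} gives
\begin{equation}\label{eq:sing}
|q|\lesssim|\lambda|(1+|t|^2)=o(R^2),\qquad\text{and hence}\qquad \nu\cdot\nu=(\nu\cdot d)^2 .
\end{equation}

\emph{Step 5: if $\nu\cdot\nu=0$, then $S(p)=0$.} The real and imaginary parts of $\nu$ are nonzero and orthogonal. Call their common normal direction \emph{vertical}. A real vector $\xi$ is vertical if and only if $\nu\cdot\xi=0$.

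By \eqref{eq:sing}, singular segments are vertical. By \eqref{eq:exc}, the exceptional point cells lie on one vertical line. The vertical segments with $q_e=o(R)$ also lie on one vertical line, because for two vertical segments
\[
q_e-q_{e'}=-2\tau^{-l}\,\nu\cdot(c_e-c_{e'})+o(R).
\]
Choose a real vertical plane $\{\ell=0\}$ that contains both lines. Its normal is not vertical, so $|\ell(y)|\asymp R$.

We claim that $g_a=O(1)$ for every point cell $a$ off this plane. Such a cell is not exceptional, so $1/r_a\to0$. If $e=[a,b]$ is not singular, then $(r_a+r_b)/\lambda_e$ is bounded by \eqref{eq:seg}, and the term of $e$ in $g_a$ tends to zero. If $e$ is singular, then it is vertical and off the plane, so $|q|\gtrsim R$. Now \eqref{eq:sing} forces
\[
|t|\to\infty,\qquad q=o(|t|^2),\qquad 1/|\lambda|\lesssim|t|^2/R .
\]
Therefore $|r_a|\asymp|t|$, while $r_a+r_b$ is bounded by \eqref{eq:seg}. The term of $e$ in $g_a$ is thus $O(|t|/R)=O(1)$. This proves the claim, and \eqref{eq:bal} gives $S=O(1/R)$.

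\smallskip
\emph{Step 6: if $\nu\cdot\nu\ne0$, then $S$ is finite at $p$.} Now $|r_a|\asymp R$ for all $a$. For a singular segment, \eqref{eq:sing} gives $|t|\asymp R$, and then \eqref{eq:seg} gives
\[
q=-(1+o(1))\lambda t^2/L^2,\qquad r_ar_b=-(1+o(1))t^2,\qquad \kappa=(1+o(1))/q .
\]
For every other segment, $\kappa=O(R^{-2})$. By \eqref{eq:contr} and the critical point equation,
\begin{equation}\label{eq:noniso}
\sum_{e\text{ singular}}w_e(1+o(1))\frac{z_{\perp,e}}{q_e}=O(1/R),\qquad
S=\sum_{e\text{ singular}}w_e\frac{1+o(1)}{q_e}+O(R^{-2}),
\end{equation}
where the $o(1)$ terms are scalars. It suffices to show that no singular segment has $q_e(p)=0$.

Take a real orthonormal basis $d',d''$ of $d^\perp$, and put $\eta^\pm=d'\pm id''$ and $\alpha^\pm=\eta^\pm\cdot(y-c)$. Then
\[
\eta^\pm\cdot\eta^\pm=0,\qquad q=\alpha^+\alpha^-,\qquad \frac{2z_\perp}{q}=\frac{\eta^+}{\alpha^+}+\frac{\eta^-}{\alpha^-}.
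\]
Insert the last identity in the first sum of \eqref{eq:noniso}. A fraction $\eta/\alpha$ is bounded unless $\alpha(p)=0$, and in that event $\eta\cdot\nu=0$. The dot product is nondegenerate on the complex plane $\nu^\perp$. Hence the solutions of $\eta\cdot\eta=0$ in this plane are the multiples of two independent vectors $\eta_1,\eta_2$. Every unbounded fraction therefore equals
\[
\frac{\eta_i}{\eta_i\cdot(y-c_e)}\qquad\text{with } i=1\text{ or }i=2 .
\]
For fixed $i$, these denominators differ by constants and all vanish at $p$. So they are one and the same function $\alpha_i$.

Suppose that an unbounded fraction occurs, say with $i=1$. Apply to the first relation of \eqref{eq:noniso} a linear functional that equals $1$ on $\eta_1$ and $0$ on $\eta_2$. The result is $(w+o(1))/\alpha_1=O(1)$, where $w>0$ is a sum of weights. This is impossible because $\alpha_1(p)=0$. Hence no $\alpha^\pm$ vanishes at $p$, and neither does any $q_e$ with $e$ singular.

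\smallskip
\emph{Step 7: conclusion of case (b).} By Steps 3, 5 and 6, $S$ has no poles. It is therefore a nonzero constant, and by Step~5 every pole of $y$ has $\nu\cdot\nu\neq0$. Fix a point cell $a$. The function $\lambda_a=r_a^2$ has a pole at every pole of $y$, and by \eqref{eq:unit} it has no zero elsewhere. It is a nonconstant meromorphic function on $X$ without zeros, which is impossible.
\end{proof}

A diffeomorphism does not preserve gradient flows, so the basins must be examined in the workspace itself.

\begin{lemma}\label{lem:basin}
For all positive weights, every solution of $\dot x=-\nabla\varphi$ starting in $\Wi$ stays in $\Wi$ and converges to a critical point. The limit is $x_d$ for almost every initial position.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:polar}, each solution stays in a compact subset of $\Wi$. Near any critical point $y_0$, the analytic function $\psi$ satisfies the \L ojasiewicz inequality $|\psi-\psi(y_0)|^\delta\le C\|\nabla\psi\|$ for some $\delta\in(0,1)$. This inequality survives a smooth change of coordinates, and it implies that precompact gradient trajectories converge to single critical points \cite{Loj}. Let $Z$ be the set of critical points of $\varphi$ other than $x_d$.

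\emph{The case $n\ge3$.} We use the standard argument for strict saddles \cite{PP}. Since $\Delta U>0$, and the signature of the Hessian at a critical point is independent of coordinates, $\mathcal H_\varphi$ has a negative eigenvalue at each $z\in Z$. The center-stable manifold theorem \cite[Theorem~III.7]{Shub} provides an open neighborhood of $z$, and a $C^1$ disc of positive codimension containing every point whose forward orbit stays in that neighborhood. Countably many such neighborhoods cover $Z$. A solution converging to a point of $Z$ therefore lies, at some integer time, on one of countably many discs. The flow maps are diffeomorphisms onto their images, so the initial positions of these solutions form a null set.

\emph{The case $n=2$.} Here $Z$ is finite by Proposition~\ref{prop:finite}(a). At a critical point, the first nonconstant Taylor term of $U$ is a homogeneous harmonic polynomial of some degree $l\ge2$. It is a product of $l$ pairwise independent real linear forms, and an invertible linear substitution preserves this property. In polar coordinates about $z\in Z$ we thus have
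\[
\varphi=\varphi(z)+r^l\big(F(\theta)+rG(r,\theta)\big),\qquad F(\theta)=C\prod_{i=1}^l\sin(\theta-\theta_i),
\]
with $G$ smooth, $C\ne0$, and the $\theta_i$ distinct modulo $\pi$. Dividing the vector field by $r^{l-2}$ gives the system
\[
\dot r=-r\big(lF(\theta)+O(r)\big),\qquad \dot\theta=-F'(\theta)+O(r),
\]
which is smooth across the invariant circle $r=0$. Its equilibria on that circle are the finitely many zeros of $F'$. At each of them $F\neq0$ and $F''/F=-\sum_i\sin^{-2}(\theta-\theta_i)<0$. The eigenvalues $-lF$ and $-F''$ therefore have opposite signs, and these equilibria are hyperbolic saddles.

Along a solution with $r\to0$, each angle with $F'\ne0$ can eventually be crossed in one direction only. Since $F'$ takes both signs, $\theta$ is bounded and converges, necessarily to a zero of $F'$. The solution thus lies on the stable curve of one of finitely many saddles, and the basin of $z$ is a null set.
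\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $\Phi:\Wi\to\PP$ be a navigation transformation, and let $\varphi$ be given by \eqref{eq:NF} with positive weights of sum one. Then $\varphi$ has Properties 1, 2 and 4 of Definition~\ref{def:NF}, its minimum is nondegenerate, and its negated gradient flow converges to $x_d$ from almost every initial position. Moreover, $\varphi$ is a navigation function:
\begin{enumerate}
\item[(a)] for every point world and all positive weights;
\item[(b)] for every wire world and all positive weights;
\item[(c)] for every skeleton world, if the weights are linearly independent over $\mathbb Q$, for example if $w_j$ is proportional to $2^{j/N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Properties 1 and 4.} By Lemma~\ref{lem:polar}, $\varphi$ is smooth and less than one on $\Wi$, and $\{\varphi\le s\}$ is a compact subset of $\Wi$ for each $s<1$. Hence $\varphi\to1$ at $\partial\W$.

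\emph{Property 2.} Diffeomorphisms preserve local minima and their nondegeneracy, so Lemma~\ref{lem:polar} applies.

\emph{Convergence and Property 3.} Lemma~\ref{lem:basin} gives almost global convergence, and with it the statement on basins. The critical points other than $x_d$ correspond under $\Phi$ to those of $U$, which are finite in number by Proposition~\ref{prop:finite}. The numbers $2^{j/N}$, $1\le j\le N$, are linearly independent over $\mathbb Q$ because $s^N-2$ is irreducible.
\end{proof}

\begin{corollary}\label{cor:LR}
For every $n\ge2$, the function $\varphi_k$ of \eqref{eq:LR} is a navigation function if and only if $k>M$.
\end{corollary}

\begin{proof}
For $k>M$, combine \eqref{eq:inv} with Theorem~\ref{thm:main}(a). For $k\le M$, $\phi_k$ is bounded above as $\|h\|\to\infty$, so $\varphi_k$ does not tend to one everywhere on $\partial\W$.
\end{proof}

In three dimensions, the existence of a navigation transformation is no restriction on the workspace.

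\begin{theorem}\label{thm:all}
For every workspace $\W\subset\R^3$ and every $x_d\in\Wi$, there is a navigation transformation $\Phi$ onto a wire world with rational vertices. For every navigation transformation onto a wire world, the parameter free function
\[
\varphi(x)=\Big(1+\prod_{j=1}^N\lambda_j(\Phi(x))^{1/N}\Big)^{-1},
\]
with $\lambda_j$ given by \eqref{eq:closed}, is a navigation function on $\W$.
\end{theorem}

\begin{proof}
Fox's theorem \cite{Fox} states that a compact connected polyhedral $3$-submanifold of $\mathbb S^3$ is homeomorphic to one whose complement is the interior of a finite disjoint union of handlebodies. Triangulate $\W$, let $\W'$ be such a copy, and place $\infty$ in its interior.

Each handlebody $H$ is a regular neighborhood of a finite polygonal graph, which is a single point if $H$ is a ball. Removing this graph from $H$ leaves a copy of $\partial H\times[0,1)$. Let $K\subset\R^3$ be the union of the graphs. Then $\mathbb S^3\setminus K$ is $\W'$ with an open collar attached, so it is homeomorphic to $\Wi$.

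Triangulate a large cube so that a subdivision of $K$ is a subcomplex in its interior. Moving the interior vertices to nearby rational points defines a piecewise linear homeomorphism, so we may assume that $K$ has rational vertices. Homeomorphic smooth $3$-manifolds are diffeomorphic \cite{Moise,Munkres}. The diffeomorphisms of a connected manifold act transitively on it, so we can arrange that $\Phi(x_d)=\infty$. The last assertion is Theorem~\ref{thm:main}(b).
\end{proof}

\section{Recovering the Morse Property}\label{sec:morse}

\noindent Degenerate critical points do occur for special arrangements; see \cite[Proposition~1]{LR21} and Section~\ref{sec:ex}. This section excludes them in two ways, neither of which requires a search over parameters.

\subsection{Universal Weights}

For $n\ge3$ we also consider the \emph{harmonic variant}
\begin{equation}\label{eq:harm}
\tilde\varphi=\frac{V^{2/(n-2)}}{1+V^{2/(n-2)}}\circ\Phi,\qquad
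V=\sum_jw_j\int_{\lambda_j}^\infty\frac{ds}{\sqrt{\det(sI+A_j)}} .
\end{equation}
The integrals are the classical conductor potentials of the cells \cite{Kellogg}. In $\R^3$ they equal $2/r_a$ for a point, and $L^{-1}\ln\frac{r_a+r_b+2L}{r_a+r_b-2L}$ for a segment of length $2L$.

\begin{theorem}\label{thm:universal}
Let $\Phi$ be a navigation transformation onto a skeleton world. For almost all weights, $\varphi$ is a Morse navigation function. For $n\geq3$ the same holds for $\tilde\varphi$, and all its critical points other than $x_d$ are saddles. If all $c_j$ and $A_j$ have algebraic entries, these conclusions hold for the weights proportional to $\exp(2^{j/N})$.
\end{theorem}

\begin{proof}
Both $U$ and $-V$ have the form $T=\sum_jw_jF_j(\lambda_j)$ with $F_j'>0$. Scaling the weights does not affect degeneracy, so let $w$ range over $(0,\infty)^N$.

We claim that zero is a regular value of $(y,w)\mapsto\nabla_yT$. Otherwise, at some zero of this map, a vector $\xi\neq0$ is orthogonal to the range of its derivative. The $w$-derivatives give $\xi\perp\nabla\lambda_j$ for all $j$, and the $y$-derivatives give $\mathcal H_T\xi=0$. But by Lemma~\ref{lem:cell}(ii),
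\[
\xi^T\mathcal H_T\xi=\sum_jw_jF_j'(\lambda_j)\,\xi^T\mathcal H_{\lambda_j}\xi>0 .
\]
This proves the claim. By parametric transversality, the set $\mathcal B$ of weights for which $T$ is not Morse has measure zero.

For $w\notin\mathcal B$ the critical set is discrete. It is also semialgebraic, because the $F_j'$ are, and so it is finite. With Theorem~\ref{thm:main}, this proves the first assertion.

For $\tilde\varphi$, we have $F_j''/F_j'=-\frac12\tr(\lambda_jI+A_j)^{-1}$, so $V$ is harmonic by Lemma~\ref{lem:cell}(iii). Its nondegenerate critical points are therefore saddles, and their basins are null by the stable manifold theorem. Since $A_j$ has at least two zero eigenvalues, $V\to+\infty$ at $K$. Near $\infty$,
\[
V=\|h\|^{n-2}\sum_jw_j\int_{\Lambda_j(h)}^\infty\det(sI+\|h\|^2A_j)^{-1/2}\,ds ,
\]
and the sum is analytic and positive at $h=0$. Hence $\tilde\varphi$ is smooth at $x_d$ and has a nondegenerate minimum there. Properties 1--4 follow as before.

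Finally, suppose that the data are algebraic. By the Tarski--Seidenberg theorem \cite{BCR}, $\mathcal B$ is defined by sign conditions on finitely many nonzero polynomials with real algebraic coefficients. It has empty interior, so each of its points is a zero of one of these polynomials. The Lindemann--Weierstrass theorem \cite[Ch.~1]{Baker} states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent over the algebraic numbers. Hence $(\exp 2^{j/N})_{j=1}^N\notin\mathcal B$.
\end{proof}

By Theorems~\ref{thm:all} and~\ref{thm:universal}, every workspace in $\R^3$ has a navigation function of the form \eqref{eq:harm}, with weights depending only on $N$, whose undesired critical points are all nondegenerate saddles.

\subsection{An Explicit Gain for Point Worlds}

Return to \eqref{eq:LR}, where the destination is the origin, and let $M\ge1$. Define
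\[
\gamma_{ij}=\frac{\|P_i\|+\|P_j\|}{\|P_i-P_j\|},\qquad \Gamma=\max_i\sum_{j\ne i}\gamma_{ij}.
\]
The sums can be updated with $O(M)$ distance evaluations when an obstacle is added. That a sufficiently large gain leaves one saddle per obstacle is the mechanism of \cite{KR90}. The next result supplies a closed form threshold.

\begin{theorem}\label{thm:gain}
Let $n\ge2$ and $k>\max\{M,\ M/2+\Gamma\}$. Then $\varphi_k$ is a Morse navigation function. Besides $x_d$ it has exactly $M$ critical points, all saddles of index $n-1$.
\end{theorem}

\begin{proof}
Let $h\neq0$ be a critical point of $\phi_k$. The hypothesis is invariant under scaling, so assume $\|h\|=1$. Put
\[
a_i=\frac{h-P_i}{\|h-P_i\|^2},\qquad b_i=a_i-h,\qquad D_i=\frac{\|h-P_i\|^2}{\|P_i\|}.
\]
Then $\|b_i\|=\|P_i\|/\|h-P_i\|$, so $\|a_i\|\|b_i\|=1/D_i$. The critical point equation is $\sum_ia_i=kh$. Using it, the Hessian $H$ of $\frac k2\phi_k$ can be written as $H=2C-(\tr C)I$, where
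\[
C=\sum_ia_ia_i^T-khh^T=\sum_ib_ib_i^T+(k-M)hh^T=\tfrac12\sum_i(a_ib_i^T+b_ia_i^T).
\]
The middle expression shows that $C\succeq0$. If one eigenvalue of $C$ exceeds $\frac12\tr C$, all the others are smaller than $\frac12\tr C$. Thus $H$ is nondegenerate of index $n-1$ as soon as it has a positive eigenvalue.

Suppose instead that $H\preceq0$. We will show that $k\le M/2+\Gamma$. The last expression for $C$ gives
\[
H=\sum_iH_i,\qquad H_i=a_ib_i^T+b_ia_i^T-(a_i\cdot b_i)I,
\]
and the extreme eigenvalues of $H_i$ are $\pm1/D_i$. Fix $i$ with $D_i$ minimal. Testing $H$ on a top eigenvector of $H_i$ gives $D_i^{-1}\le\sum_{j\ne i}D_j^{-1}$. In particular $M\ge2$, and the numbers $\mu_j=D_j^{-1}/\sum_{l\ne i}D_l^{-1}$, for $j\neq i$, satisfy
\[
\sum_{j\ne i}\mu_j=1,\qquad 0\le\mu_j\le D_i/D_j .
\]
Write $P_j=e^{-s_j}\omega_j$ with $\|\omega_j\|=1$. Then
\[
D_j=2\cosh s_j-2h\cdot\omega_j,\qquad a_j\cdot h=\tfrac12+\chi_j,\quad\text{where }\chi_j=\frac{\sinh s_j}{D_j}.
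\]
The product of the critical point equation with $h$ now reads
\[
k-\frac M2=\sum_{j\ne i}(\chi_j+\mu_j\chi_i).
\]
It suffices to prove $\chi_j+\mu \chi_i\le\gamma_{ij}$ at the two endpoints $\mu=D_i/D_j$ and $\mu=0$.

Put $s_\pm=(s_i\pm s_j)/2$ and $u=\|\omega_i+\omega_j\|/(2\cosh s_-)$. Expanding $\|P_i-P_j\|^2$ gives $\gamma_{ij}^{-2}=1-u^2$, so $0\le u<1$. By the choice of $i$,
\begin{equation}\label{eq:D}
D_j\ge\tfrac12(D_i+D_j)\ge2\cosh s_-\,(\cosh s_+-u)\ge2(1-u).
\end{equation}
The Cauchy--Schwarz inequality gives $|\sinh s_+|\sqrt{1-u^2}+u\le\cosh s_+$. Hence, at the first endpoint,
\[
\chi_j+\frac{D_i}{D_j}\chi_i=\frac{2\sinh s_+\cosh s_-}{D_j}\le\frac{|\sinh s_+|}{\cosh s_+-u}\le\gamma_{ij}.
\]
At the second endpoint, $\cosh s_j\le1+D_j/2$ and \eqref{eq:D} give
\[
\chi_j^2\le\frac1{D_j}+\frac14\le\frac1{2(1-u)}+\frac1{2(1+u)}=\gamma_{ij}^2 .
\]
So $k\le M/2+\Gamma$, contrary to the hypothesis.

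By Corollary~\ref{cor:LR}, $\varphi_k:\Wi\to[0,1)$ is therefore a proper Morse function with one minimum and finitely many, say $M'$, critical points of index $n-1$. The Euler characteristic of $\Wi$ is then $1+(-1)^{n-1}M'$. That of $\R^n$ with $M$ points removed is $1+(-1)^{n-1}M$. Thus $M'=M$.
\end{proof}

\section{Navigation Function Controller Design}\label{sec:ctrl}

\noindent For the kinematic robot, Theorem~\ref{thm:main} shows that $u=-\nabla\varphi$ is collision free and almost globally convergent for all positive weights. This conclusion therefore survives the rounding of irrational weights. For the dynamic robot we use the damped gradient law of \cite{Kod91,LR21}, in a known workspace.

\begin{proposition}
Let $\varphi$ be a navigation function from Theorem~\ref{thm:main} with $n\ge3$, or one from Section~\ref{sec:morse} with $n\ge2$. Apply $f=-\mu\nabla\varphi-\beta\dot x$ with $\mu,\beta>0$. From every state with $\mu\varphi+\frac m2\|\dot x\|^2<\mu$, the robot stays in $\Wi$ and $\|\dot x\|<\sqrt{2\mu/m}$. From almost every such state it converges to $(x_d,0)$.
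\end{proposition}

\begin{proof}
The energy $\mu\varphi+\frac m2\|\dot x\|^2$ has derivative $-\beta\|\dot x\|^2$. This gives the speed bound and confines the state to a compact subset of $\Wi\times\R^n$. By LaSalle's principle the state converges to one of the finitely many equilibria $(z,0)$. If $z\ne x_d$, then $\mathcal H_\varphi(z)$ has an eigenvalue $-\alpha<0$, and the positive root of $ms^2+\beta s-\mu\alpha$ is an eigenvalue of the linearization. The center-stable manifold argument of Lemma~\ref{lem:basin} shows that the basin of $(z,0)$ is null.
\end{proof}

\section{Examples}\label{sec:ex}

{\bf A knotted obstacle:} Let $\W$ be a ball in $\R^3$ from which a thin open tube around a trefoil knot has been removed. A wire world for $\W$ consists of the six edges and six vertices of a hexagonal trefoil, and one further point for the outer wall. The thirteen terms \eqref{eq:closed}, with weights $1/13$, give a navigation function for every such hexagon and every navigation transformation.

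\medskip
{\bf A local maximum:} In \eqref{eq:LR} take $n=M=3$, $k=4$, and unit vectors $P_1,P_2,P_3$ at mutual distance one. The cells $0,Q_1,Q_2,Q_3$ form a regular tetrahedron with equal weights. By symmetry its center is critical, and $\mathcal H_U$ is a multiple of the identity there. The multiple is positive by Lemma~\ref{lem:polar}, so $\varphi_k$ has a local maximum. This is the simplex example of \cite{BCD}.

\medskip
{\bf Sharpness of the gain:} Identify a plane through the origin of $\R^n$ with $\mathbb C$, and take $M=2$ and $P_{1,2}=e^{\pm i\vartheta}$ with $0<\vartheta<\pi/2$. By symmetry, the critical points of $\phi_k$ in this plane are those of its restriction, namely the roots of
\[
(k-2)\zeta^2-2(k-1)\zeta\cos\vartheta+k=0 .
\]
The discriminant is $4\big(1-(k-1)^2\sin^2\vartheta\big)$. It vanishes at $k=1+1/\sin\vartheta=M/2+\Gamma>M$. At the double root the Hessian is block diagonal and its planar block is zero. The strict inequality in Theorem~\ref{thm:gain} therefore cannot be relaxed. Moreover, every $k>2$ arises from some $\vartheta$, so no gain depending only on $M$ makes \eqref{eq:LR} a Morse navigation function for all arrangements.

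\section{Conclusions}\label{sec:end}

\noindent Once the destination is sent to infinity, the condition $k>M$ of Loizou and Rimon becomes positivity of a weight, and subharmonicity can take the place of harmonicity. This gives navigation functions without tuning on point worlds of every dimension and on wire worlds, which model all smooth compact connected workspaces in $\R^3$. The Morse property is available through universal weights for algebraic models, or through an explicit gain for point worlds.

Three questions remain open here. The first is to compute the transformation of Theorem~\ref{thm:all} efficiently and to update it from sensor data. The second is whether Theorem~\ref{thm:main}(c) holds for all positive weights. The third is which workspaces of dimension $n\ge4$ admit a skeleton world as a model.

\end{document}
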